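# A short proof of the 4.5-approximation ratio for the rectangular knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rectangular knapsack problem asks for at most $k$ out of $n$ items that maximize the product of two linear profits with non-negative coefficients. For $2\le k<n$, Schulze et al. (2020) proved that a sorting algorithm approximates this problem within a factor of 4.5. This note derives their theorem by applying one elementary inequality between averages to each of the two profits. The argument treats even and odd $k$ together, uses only one of the algorithm's two candidate solutions, and gives the exact worst-case ratio for every $k\geq 2$. It also applies to products of $m\le k$ non-negative linear profits.

**Keywords** Rectangular knapsack problem · Approximation algorithm · Cardinality constraint · Nash welfare

## 1 Introduction

In a knapsack problem, items are selected under a capacity constraint so that their profit is as large as possible. The profit is additive in the classical problem, whereas the *quadratic knapsack problem* (QKP) also rewards pairs of items. Schulze et al. (2020) introduced a special case of QKP, the *rectangular knapsack problem* (RKP). Its objective is a product of two additive profits, and its capacity $k$ limits the number of items. This product is the hypervolume, measured from the origin, of a single solution of a bi-objective knapsack problem.

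A polynomial time algorithm for a maximization problem is a *$\rho$-approximation algorithm* if it always returns a feasible solution of value at least $\mathrm{OPT}/\rho$, where $\mathrm{OPT}$ is the optimal value. The main theorem of Schulze et al. (2020) states that, for $k\ge2$, one obtains $\rho=4.5$ by giving each profit half of the capacity, suitably rounded. Their proof expands the product into a double sum and compares blocks of its terms. The proof given here estimates the two factors separately and multiplies the results.

Section 2 discusses earlier work. Section 3 states the problem and the one inequality that is needed, Lemma 1. Section 4 deduces the theorem and records some extensions, and Sect. 5 concludes. The proof of the theorem relies on no cited result.

## 2 Quadratic knapsack problems and product objectives

QKP goes back to Gallo et al. (1980) and is strongly $\mathcal{NP}$-hard; see Pisinger (2007) for a survey. Bökler et al. (2022) showed that RKP is $\mathcal{NP}$-hard and admits a fully polynomial time approximation scheme. Better ratios than 4.5 are therefore available from other algorithms, but this does not imply a guarantee for the sorting algorithm.

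To my knowledge, the only earlier proof of that guarantee for all $k\ge 2$ is the one of Schulze et al. (2020, Theorem 1). It splits an upper bound, a sum of $k\times k$ products, into four blocks. For even $k$, each block is at most the value of the computed solution. For odd $k$, one block has too many terms for this comparison. The proof then uses both candidate solutions, makes a symmetry assumption, transfers a strip of terms between two blocks, and bounds a leftover corner term by an average.

Lemma 1 below is folklore. The closest use of it that I know is in the allocation of public goods, where the product of the agents' utilities is called the Nash product. Building on the round-robin share of Conitzer et al. (2017), Garg et al. (2021, Lemma 10 of the arXiv version) consider $m$ agents with non-negative additive utilities who jointly select $k\ge m$ goods. They show that an agent who receives the value of her $\lfloor k/m\rfloor$ best goods receives at least a $1/(2m-1)$ fraction of her individual optimum. The fraction improves to $1/m$ if $m$ divides $k$. For $m=2$, multiplying these bounds gives the ratio 4 for even $k$, but only 9 in general.

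The contribution of this note is the observation that the averaging inequality, used with the unequal shares $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, gives the whole theorem with its sharp constant.

## 3 Rectangular knapsack problems

For a vector $c$ and a set $S\subseteq\{1,\dots,n\}$ of items, write $c(S):=\sum_{i\in S}c_i$. Given $a,b\in\mathbb{Z}_{\ge0}^n$ and an integer $k$, the problem is

$$
\begin{aligned}
\max\quad & f(S)=a(S)\cdot b(S)\\
\text{s.t.}\quad & |S|\le k,\qquad S\subseteq\{1,\dots,n\}.
\end{aligned}
\tag{RKP}
$$

As in Schulze et al. (2020), it is assumed that $2\le k<n$. The case $k=1$ is solved by inspecting each item.

### 3.1 Illustrative interpretation

Schulze et al. (2020) view $f(S)$ as the area of a rectangle with width $a(S)$ and height $b(S)$. In this picture, the present proof compares side lengths. Spending a fraction $t$ of the capacity on the widest items secures at least the fraction $t$ of the largest possible width. Spending the rest on the tallest items secures at least the fraction $1-t$ of the largest possible height. The area is then at least $t(1-t)$ times the optimum. The least balanced split that occurs is $t=\frac23$, for $k=3$, and it gives $\frac23\cdot\frac13=\frac1{4.5}$.

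### 3.2 Bounds

Allowing each factor its own set of items gives the upper bound used by Schulze et al. (2020):

$$
\mathrm{OPT}\le\mathcal U:=\max\{a(S)\,b(T): |S|\le k,\ |T|\le k\}.
$$

The following lemma bounds a single factor.

**Lemma 1** *Let the items be numbered so that $c_1\ge\dots\ge c_n\ge0$, and let $1\le r\le k$. If $X\supseteq\{1,\dots,r\}$ and $|S|\le k$, then $c(S)\le\frac kr\,c(X)$.*

***Proof*** We have

$$
\frac{c(S)}{k}\;\le\;\frac{c_1+\dots+c_k}{k}\;\le\;\frac{c_1+\dots+c_r}{r}\;\le\;\frac{c(X)}{r}.
$$

The outer inequalities hold because the coefficients are sorted and non-negative. The middle one holds because none of $c_{r+1},\dots,c_k$ exceeds the average of $c_1,\dots,c_r$. □

## 4 Approximation algorithms

Let $p:=\lceil k/2\rceil$ and $q:=\lfloor k/2\rfloor$. Then $p+q=k$ and, since $k\ge2$, also $1\le q\le p\le 2q$. The following is Algorithm 1 of Schulze et al. (2020) in set notation. They break ties in each ordering by the other coefficient; here any rule is allowed.

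> **Algorithm 1** Sorting algorithm for RKP
>
> **Input:** coefficient vectors $a,b$ and capacity $k$
>
> 1. Sort the items by non-increasing $a_i$. Let $A_r$ denote the set of the first $r$ items.
> 2. Sort the items by non-increasing $b_i$. Let $B_r$ denote the set of the first $r$ items.
> 3. Set $X:=A_p\cup B_q$ and $Y:=A_q\cup B_p$.
>
> **Output:** the better of $X$ and $Y$, and its value $\mathcal L:=\max\{f(X),f(Y)\}$

**Theorem 1** (Schulze et al. 2020) *For $a,b\in\mathbb Z_{\ge0}^n$ and $2\le k<n$, Algorithm 1 computes a feasible solution of RKP in time $\mathcal O(n\log n)$, and*

$$
\mathrm{OPT}\;\le\;\mathcal U\;\le\;\frac{k^2}{pq}\,\mathcal L\;\le\;4.5\,\mathcal L .
$$

*In particular, it is a 4.5-approximation algorithm.*

***Proof*** Both $X$ and $Y$ have at most $p+q=k$ items. The algorithm sorts twice and performs $\mathcal O(n)$ further operations on numbers of polynomial length.

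Let $S$ and $T$ attain $\mathcal U$. Since $X$ contains $A_p$ and $B_q$, Lemma 1 applies to $a$ with $r=p$ and to $b$ with $r=q$. Hence

$$
\mathcal U=a(S)\,b(T)\;\le\;\frac kp\,a(X)\cdot\frac kq\,b(X)\;\le\;\frac{k^2}{pq}\,\mathcal L. \tag{1}
$$

Finally, $k=p+q$ and $q\le p\le2q$ give

$$
\frac{k^2}{pq}\;=\;4+\frac{p-q}{q}\cdot\frac{p-q}{p}\;\le\;4+1\cdot\frac12 . \tag{2}
$$

□

***Remark 1*** By Eq. (2), the ratio $k^2/(pq)$ equals $4$ for even $k$ and $4+1/(pq)$ for odd $k$. Thus the proof also yields the refined ratios of Schulze et al. (2020, Remark 3).

These ratios are tight for every $k\ge 2$, as the following variant of their Example 3 shows.

***Example 1*** For a positive integer $M$, take $k$ items of each of the three types

$$
(a_i,b_i)=(M+1,\,0),\qquad(0,\,M+1),\qquad(M,\,M).
$$

Both $X$ and $Y$ have value $pq(M+1)^2$, while the $k$ items of the third type have value $k^2M^2$. The quotient tends to $k^2/(pq)$ as $M\to\infty$.

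### 4.1 Extensions of the approximation algorithm

The estimate (1) uses only that $X\supseteq A_p\cup B_q$, so the guarantee holds without the candidate $Y$. It also holds for the values returned by Algorithms 2 and 3 of Schulze et al. (2020). Each of these outputs the best of several candidates, one of which contains $A_p\cup B_q$.

Sorting can be avoided as well. The $r$-th largest of $n$ elements can be found with $\mathcal O(n)$ comparisons (Blum et al. 1973), so $X$ and $Y$ can be computed with $\mathcal O(n)$ operations.

In their conclusion, Schulze et al. (2020) propose products of more than two profits and caution that the analysis may involve more cases. With Lemma 1, no cases arise. The bound of Garg et al. (2021) quoted in Sect. 2 already gives the ratio $(2m-1)^m$ for $m\le k$ factors, and $m^m$ if $m$ divides $k$. The next theorem gives the exact ratio for every split of the capacity into positive parts.

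**Theorem 2** *Let $c^1,\dots,c^m\in\mathbb Z_{\ge0}^n$, and let $k=k_1+\dots+k_m<n$ with positive integers $k_j$. For each $j$, choose $k_j$ items with the largest coefficients in $c^j$, and let $X$ be the union of these sets. Then $|X|\le k$, and every set $S$ with $|S|\le k$ satisfies*

$$
\prod_{j=1}^m c^j(S)\;\le\;\frac{k^m}{k_1\cdots k_m}\,\prod_{j=1}^m c^j(X).
$$

*For given $k_1,\dots,k_m$, no smaller constant is valid for all instances.*

***Proof*** The union has at most $k_1+\dots+k_m=k$ items. Lemma 1 gives $c^j(S)\le\frac{k}{k_j}\,c^j(X)$ for each $j$, and multiplying these inequalities proves the bound.

For tightness, take for each $j$ a group of $k$ items with coefficient $M+1$ in $c^j$ and $0$ in all other vectors. Add a set $S$ of $k$ items with coefficient $M$ in every vector. Then $X$ has value $k_1\cdots k_m(M+1)^m$ and $S$ has value $k^mM^m$. The quotient tends to the stated constant as $M\to\infty$. □

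## 5 Conclusion

The 4.5-approximation theorem for RKP follows from the fact that the average of the $r$ largest entries of a vector does not increase with $r$. Using this fact once per factor replaces the block decomposition, the separate treatment of odd capacities, and the comparison of two candidates. The same argument determines the exact worst-case ratio of the corresponding selection rule for products of up to $k$ non-negative linear profits.

## References

Blum M, Floyd RW, Pratt V, Rivest RL, Tarjan RE (1973) Time bounds for selection. J Comput Syst Sci 7(4):448–461

Bökler F, Chimani M, Wagner MH (2022) On the rectangular knapsack problem. Math Methods Oper Res 96:149–160

Conitzer V, Freeman R, Shah N (2017) Fair public decision making. In: Proceedings of the 2017 ACM Conference on Economics and Computation. arXiv:1611.04034

Gallo G, Hammer P, Simeone B (1980) Quadratic knapsack problems. Math Program Stud 12:132–149

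Garg J, Kulkarni P, Murhekar A (2021) On fair and efficient allocations of indivisible public goods. arXiv:2107.09871

Pisinger D (2007) The quadratic knapsack problem—a survey. Discrete Appl Math 155(5):623–648

Schulze B, Stiglmayr M, Paquete L, Fonseca CM, Willems D, Ruzika S (2020) On the rectangular knapsack problem: approximation of a specific quadratic knapsack problem. Math Methods Oper Res 92(1):107–132
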